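\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Cov}{Cov}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{notation}{Notation}
\theoremstyle{remark}
\newtheorem{hypothesis}{Hypothesis}
\setlist[enumerate]{label=\textnormal{(\roman*)},itemsep=2pt}

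\begin{document}

\title{Attainable coverage errors for analytic parameters of $\beta$-mixing series}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how accurate the coverage of a one-sided confidence bound can be when the observations form a stationary $\beta$-mixing series and the bound must agree to first order with that of the delta method. The parameter is a non-degenerate scalar analytic function of a mean, for instance a coordinate of a regular root of an analytic estimating equation. The error is measured uniformly over the levels and over a nonparametric class of laws, and randomization is allowed.
For bounded, geometrically mixing series, an error $e^{-r_n}$ is attainable if and only if $r_n=o(\sqrt n)$. For bounded series with $\beta(k)=O(k^{-a})$, $a>1$, the best error is $n^{-(a-1)/2}$, up to an arbitrarily slowly growing factor. Similar results hold for unbounded series under Weibull or polynomial tail conditions. A single procedure attains all these rates, without any Cram\'er condition.
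\end{abstract}

\begin{quote}\small
\textbf{MSC(2020) Classification:} Primary 62G15; Secondary 62M10, 62G20, 62C20.

\textbf{Keywords:} delta method; coverage error; absolute regularity; estimating equations; minimax rate; Bernoulli factory.
\end{quote}

\section{Introduction}

Many estimators are smooth functions $\hat\theta_n=\theta(\bar X_n)$ of an empirical mean. Roots of estimating equations are of this kind, the mean being then a random function. The delta method provides the upper confidence bound
\begin{equation}\label{eq:wald}
\hat\theta_n+\frac{\sigma z_\alpha}{\sqrt n},
\end{equation}
where $z_\alpha$ is the normal $\alpha$-quantile and $\sigma^2$ is the asymptotic variance, to be estimated. Its coverage probability tends to $\alpha$, typically with an error of order $n^{-1/2}$ at best.

For independent and smooth enough data, iterating the bootstrap reduces this error to any fixed power of $1/n$~\cite{HM}. Much less is known for time series. Under geometric mixing and a conditional Cram\'er condition, the block bootstrap reaches $n^{-3/4+\epsilon}$~\cite{GK}. One-sided errors close to $n^{-1}$ have been obtained with more structure: linear processes~\cite{CH}, Markov processes with smooth transition densities~\cite{Hor}, or regenerative chains~\cite{BC}. For Gaussian series, the effect of estimating $\sigma^2$ is studied in~\cite{Jan,LLS}. To our knowledge, no procedure equivalent to~\eqref{eq:wald} was known to have a one-sided error $o(n^{-1})$ over a class defined only by mixing and tail conditions.

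Lejay and Mazzonetto~\cite{LM} expand the root of an estimating equation as a series, which is exact in the analytic case and does not require independence. They propose to use such expansions to build confidence intervals that correct for non-normality. We ask how far any correction of this kind can go for dependent data. We therefore look for bounds $T_n(\alpha)$, equal to~\eqref{eq:wald} up to $o_\PP(n^{-1/2})$, which make
\[
\sup_{\alpha\in(0,1)}\bigl|\PP[\theta(\mu)\le T_n(\alpha)]-\alpha\bigr|,\qquad \mu:=\EE X_0,
\]
as small as possible, uniformly over a class of stationary laws. The function $\theta$ is scalar and analytic, and $T_n(\alpha)$ may be randomized.

The answer is governed by the dependence at lags slightly smaller than $\sqrt n$. For bounded series and a non-degenerate parameter, Theorems~\ref{thm:upper} and~\ref{thm:lower} give the following.
\begin{itemize}
\item Under geometric $\beta$-mixing, the error $e^{-r_n}$ is attainable exactly when $r_n=o(\sqrt n)$.
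\item When $\beta(k)=O(k^{-a})$ with $a>1$, the error is at least $cn^{-(a-1)/2}$, and every slower rate is attainable.
\end{itemize}
The same theorems treat unbounded series, with exponents that combine tails and mixing. They also show that under geometric mixing, no confidence set of root-$n$ precision, one-sided or not, has a uniform error below $e^{-C\sqrt n}$.

The worst-case coverage error was introduced as a criterion by Hall and Jing~\cite{HJ} for the mean of independent variables, and it was developed in~\cite{CCF} for local polynomial regression. Our lower bounds use rare bursts. They are a quantitative version, for dependent data, of the contamination argument of Bahadur and Savage~\cite{BS}.

The upper bounds use no Edgeworth expansion. We cut the series into almost independent blocks. From these blocks we estimate the \emph{whole} Taylor series of $\theta$ without bias, by variables which are surely bounded and have almost the variance of the linear term. We then feed these variables to a martingale which starts at $\alpha$ and stays in $[0,1]$. Each step has a history. Unbiased estimation of Taylor terms appears in~\cite{JH,ZLZ}, and random truncation of a series in~\cite{RG}. The link between analyticity and bounded unbiased estimators with exponential running time is due to Nacu and Peres~\cite{NP}. The martingale is the hedging strategy behind the game-theoretic central limit theorem~\cite{SV}. Strategies of this type yield conservative intervals for a mean when the observations are independent or have a constant conditional mean~\cite{VO,MR,RM}, with the Gaussian asymptotic length in~\cite{MR,RM}. Our contribution is to combine these ideas for mixing series, and to prove that the resulting rates are the best ones.

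Section~\ref{sec:finite} states a finite-sample inequality and Section~\ref{sec:rates} the optimal rates. The bounds are constructed in Section~\ref{sec:construction}, and the lower bounds are proved in Section~\ref{sec:bursts}. Section~\ref{sec:examples} contains examples. The remaining proofs are in Appendix~\ref{sec:proofs}.

\section{A finite-sample bound on the coverage error}\label{sec:finite}

Let $(E,|\cdot|)$ be a separable real Banach space and let $M\subset E$ be the \emph{set of possible means}. We write $\Phi$ and $\phi$ for the standard normal distribution function and density, and $z_\alpha:=\Phi^{-1}(\alpha)$.

\begin{hypothesis}\label{hyp:theta}
For some integer $K\ge1$, we have $|\mu|\le K$ on $M$, and $\theta$ is a real analytic function on $\{x:\dist(x,M)<2/K\}$. Whenever $\dist(x,M)<1/K$, the $j$-linear form $\theta_j(x):=\mathrm D^j\theta(x)/j!$ has norm at most $K^{j+1}$ for every $j\ge0$, and
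\begin{equation}\label{eq:series}
\theta(x+h)=\sum_{j\ge0}\theta_j(x)[h,\dots,h]\quad\text{for }|h|<1/K.
\end{equation}
\end{hypothesis}

This hypothesis remains true when $K$ is increased.

\begin{notation}
Under $\PP$, $(X_t)_{t\in\ZZ}$ is a strictly stationary integrable sequence in $E$ with mean $\mu\in M$. We set $\bar X_n:=n^{-1}\sum_{t=1}^nX_t$ and $\hat\theta_n:=\theta(\bar X_n)$, or $0$ if this is undefined. The coefficient $\beta(k)$ is the total variation distance between the law of $((X_t)_{t\le0},(X_t)_{t\ge k})$ and the product of its two marginals. Finally,
\[
\tau(k):=\EE\bigl(|\bar X_k|-2K\bigr)_+,\qquad
\sigma^2:=\sum_{k\in\ZZ}\Cov\bigl(\theta_1(\mu)[X_0],\theta_1(\mu)[X_k]\bigr),
\]
the latter being used only when the series converges absolutely.
\end{notation}

\begin{definition}
\emph{Confidence bounds} $T_n(\alpha)$, $\alpha\in(0,1)$, are functions of $X_1,\dots,X_n$ and of independent auxiliary random variables. Their \emph{coverage error} is
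\[
\err_n(\PP):=\sup_{\alpha\in(0,1)}\bigl|\PP[\theta(\mu)\le T_n(\alpha)]-\alpha\bigr|.
\]
They are \emph{delta-equivalent at $\PP$} if, for each $\alpha$,
\[
T_n(\alpha)=\hat\theta_n+\frac{\sigma z_\alpha}{\sqrt n}+o_\PP(n^{-1/2}).
\]
\end{definition}

The procedure of Section~\ref{sec:construction} depends on $\theta$, $M$, $K$ and one tuning parameter $\delta$. The latter fixes a \emph{gap} and a \emph{block length},
\[
m:=\lceil\delta^6\sqrt n\,\rceil\quad\text{and}\quad \ell:=\lceil\delta^5\sqrt n\,\rceil.
\]

\begin{theorem}\label{thm:finite}
Assume Hypothesis~\ref{hyp:theta}. There exist $c_0,C>0$, depending only on $K$, such that for $n^{-1/20}\le\delta\le c_0$ the bounds of Section~\ref{sec:construction} are non-decreasing in $\alpha$ and have the following properties.
\begin{enumerate}
\item For every $\PP$ such that $\EE|\bar X_\ell-\mu|\le c_0$,
\begin{equation}\label{eq:finite}
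\err_n(\PP)\le C\,\frac n\ell\bigl(\beta(m)+\tau(\ell)\bigr)+Ce^{-\sqrt n}.
\end{equation}
\item Let $\delta=\delta_n\to0$ and fix $\PP$. Assume that the right-hand side of~\eqref{eq:finite} tends to $0$, that $\{k|\bar X_k-\mu|^2\}_{k\ge1}$ is uniformly integrable, and that the series defining $\sigma^2$ converges absolutely with $\sigma>0$. Then the bounds are delta-equivalent at $\PP$.
\end{enumerate}
\end{theorem}

The proof is given in Appendix~\ref{sec:proofs}.

\section{The attainable coverage errors}\label{sec:rates}

We formulate tail conditions coordinate by coordinate.

\begin{hypothesis}\label{hyp:coord}
The norm has the form $|x|=\int|x(z)|\,\lambda(\mathrm dz)$, where $\lambda$ is a probability measure and the \emph{coordinates} $x\mapsto x(z)$ are continuous linear forms, measurable in $z$.
\end{hypothesis}

This covers $\RR^d$, as well as the spaces of analytic functions of Section~\ref{sec:roots}.

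\begin{notation}\label{not:classes}
For $\gamma>0$ and $\kappa\in(0,\infty]$, the class $\cW=\cW(\gamma,\kappa)$ consists of the stationary laws with mean in $M$ such that, for all $k\ge1$, $x>0$ and $z$,
\[
\beta(k)\le Ke^{-k^\gamma/K}\quad\text{and}\quad\PP[|X_0(z)|>x]\le e^{1-(x/K)^\kappa}.
\]
For $a>0$ and $p\in(0,\infty]$, the class $\cP=\cP(a,p)$ is defined in the same way by
\[
\beta(k)\le Kk^{-a}\quad\text{and}\quad\PP[|X_0(z)|>x]\le(K/x)^p.
\]
The values $\kappa=\infty$ and $p=\infty$ mean that $|X_0(z)|\le K$. We set
\[
\frac1\nu:=\frac1\gamma+\frac1\kappa\quad\text{and}\quad q:=\frac{a+1}{1+a/p}.
\]
\emph{We always assume that $q>2$, and that either $\nu<1$ or $(\gamma,\kappa)=(1,\infty)$.} The last case, where $\nu=1$, is that of bounded geometrically mixing series.
\end{notation}

\begin{theorem}[Upper bounds]\label{thm:upper}
Assume Hypotheses~\ref{hyp:theta} and~\ref{hyp:coord}. Let $\delta_n\to0$ with $\delta_n\ge1/\log n$. The bounds of Section~\ref{sec:construction} are delta-equivalent at every law of $\cW$ or $\cP$ with $\sigma>0$. For $n$ large enough,
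\[
\sup_{\cW}\err_n\le\exp\bigl(-c\,\delta_n^{6\nu}n^{\nu/2}\bigr)
\quad\text{and}\quad
\sup_{\cP}\err_n\le C\delta_n^{-6q}\,n^{1-q/2},
\]
where $c,C>0$ depend only on $K$ and on the exponents of the class.
\end{theorem}

For the converse, we need the parameter to vary.

\begin{hypothesis}\label{hyp:nondeg}
There exist $\mu_0,h\in E$, with all coordinates bounded by $K/2$, such that $\mu_0+uh\in M$ for small $|u|$ and $\theta_1(\mu_0)[h]\ne0$.
\end{hypothesis}

\begin{theorem}[Lower bounds]\label{thm:lower}
Assume Hypotheses~\ref{hyp:theta}--\ref{hyp:nondeg}, and fix one of the classes $\cW$ or $\cP$.
\begin{enumerate}
\item Consider any confidence bounds which are delta-equivalent at the i.i.d.\ laws of the class with $\sigma>0$. Then, for every $\epsilon>0$, some $c>0$ and all large $n$,
\[
\sup_\cW\err_n\ge\exp(-\epsilon n^{\nu/2}),\quad\text{respectively}\quad\sup_\cP\err_n\ge c\,n^{1-q/2}.
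\]
\item Fix $\alpha\in(0,1)$. Let $I_n\subset\RR$ be confidence sets, possibly randomized. Assume that for some $A$ and all large $n$, we have $\PP[\psi\in I_n]\le\alpha/2$ for every i.i.d.\ law of the class and every $\psi\ge\theta(\mu)+A/\sqrt n$. Then, for some $C$ and all large $n$, the supremum of $|\PP[\theta(\mu)\in I_n]-\alpha|$ is at least $\exp(-Cn^{\nu/2})$ over $\cW$, respectively $n^{-C}$ over $\cP$.
\end{enumerate}
\end{theorem}

Since $\delta_n$ may decrease as slowly as we wish, the two theorems give our main result.

\begin{corollary}
Assume Hypotheses~\ref{hyp:theta}--\ref{hyp:nondeg}. Call a sequence \emph{attainable} over a class of Notation~\ref{not:classes} if, for large $n$, it dominates the worst coverage error of some bounds which are delta-equivalent at all laws of the class with $\sigma>0$.
\begin{enumerate}
\item Over $\cW$, a sequence $e^{-r_n}$ with $r_n\ge0$ is attainable if and only if $r_n=o(n^{\nu/2})$.
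\item Over $\cP$, a sequence $\omega_nn^{1-q/2}$ is attainable if $\omega_n\to\infty$, and is not attainable if $\liminf\omega_n=0$.
\end{enumerate}
\end{corollary}

Some comments are in order.
\begin{enumerate}[label=(F\arabic*),wide]
\item The procedure does not use $\gamma$, $\kappa$, $a$ or $p$. With $\delta_n=1/\log n$, it adapts to all the classes at once, at the price of a power of $\log n$ in $r_n$ or in $\omega_n$.
\item An estimator of $\sigma^2$ is needed for delta-equivalence, but its quality plays no role in~\eqref{eq:finite}. This is why its bias, which limits studentized methods, does not limit the coverage here. Inequality~\eqref{eq:finite} also holds for lattice data and when $\sigma=0$.
\item The interval $(T_n(\alpha/2),T_n(1-\alpha/2)]$ has coverage $1-\alpha$ up to $2\err_n$. Theorem~\ref{thm:lower}(i), however, concerns one-sided coverage at all levels. For a single level or a two-sided interval, we only claim the lower bounds of Theorem~\ref{thm:lower}(ii).
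\item These results describe what is possible asymptotically. The constants are not optimized, and we claim nothing about moderate sample sizes or about the second-order length of the intervals.
\end{enumerate}

\section{Constructing the confidence bounds}\label{sec:construction}

In this section and in the proof of Theorem~\ref{thm:finite}(i), $c$ and $C$ are positive constants which depend only on $K$ and may change from line to line. The constant $c_0$ is taken small enough.

\subsection{Blocks}

We set
\[
N_0:=\Bigl\lfloor\frac n{\ell+m}\Bigr\rfloor,\qquad N_1:=\lceil\delta N_0\rceil,\qquad N:=N_0-2N_1.
\]
Since $n^{-1/20}\le\delta\le c_0$,
\begin{equation}\label{eq:sizes}
N\ell=n(1+O(\delta)),\quad\sqrt{\ell/N}\le C\delta^5,\quad N_1\ge c\,\delta^{-4}\sqrt n,\quad\delta^2\ell\ge n^{3/20}.
\end{equation}
For $i\le N_0$, let $A_i$ be the average of the $X_t$ over $i(\ell+m)-\ell<t\le i(\ell+m)$. Let $Y_i$ be the radial projection of $A_i$ onto the ball of radius $2K$, and let $\mu':=\EE Y_1$. As $|\mu|\le K$,
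\begin{equation}\label{eq:clip}
|Y_i-A_i|=(|A_i|-2K)_+\le|A_i-\mu|\,\ind_{|A_i-\mu|>K}\quad\text{and}\quad|\mu'-\mu|\le\tau(\ell).
\end{equation}
The first $N_1$ blocks form the \emph{pilot}, the next $N_1$ form the \emph{reserve}, and the last $N$ are the \emph{main blocks}. From the pilot we compute
\[
\hat\mu:=\frac1{N_1}\sum_{i\le N_1}Y_i\quad\text{and}\quad
s^2:=\max\Bigl\{\frac{\delta^2}\ell,\ \frac1{N_1}\sum_{i\le N_1}\bigl(\theta_1(\hat\mu)[Y_i-\hat\mu]\bigr)^2\Bigr\}.
\]
If $\dist(\hat\mu,M)\ge1/K$, we stop and set $T_n(\alpha):=0$.

\subsection{Shrinking an observation without changing its mean}

The differences $Y_i-\hat\mu$ are usually small, but they may leave the ball where~\eqref{eq:series} converges. Truncating them would create a bias. We use instead a vector version of the linear Bernoulli factory of~\cite{NP}. Our proof relies on the path-counting estimator of Girshick, Mosteller and Savage~\cite{GMS}.

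\begin{lemma}\label{lem:shrink}
Let $D_1,D_2,\dots$ be i.i.d.\ in $E$, with $|D_1|\le4K$ and $\EE|D_1|\le1/(16K)$. There is a randomized rule, depending only on $K$, which reads the $D_i$ up to a stopping time $H$ and returns $V$ such that
\[
|V|\le\frac1{4K},\qquad\EE V=\EE D_1,\qquad\PP[H>k]\le Ce^{-ck}.
\]
\end{lemma}

\begin{proof}
Let $\Lambda:=32K^2$. For each $i$, draw a bit $e_i$ equal to $1$ with conditional probability $|D_i|/(4K)$. Then $\pi:=\EE e_1$ satisfies $\Lambda\pi\le1/2$. Let $H$ be the first zero of the walk
\[
k\mapsto\Lambda+\sum_{i\le k}(\Lambda e_i-1).
\]
Its only negative step is $-1$ and its drift is at most $-1/2$. Hoeffding's inequality thus gives the tail of $H$.

On $\{H=k\}$, the word $e_1\dots e_k$ contains exactly $j$ ones, where $k=\Lambda(j+1)$. All the words leading to $H=k$ are therefore equally likely. By the cycle lemma, among the words of length $k$ which take the walk from a level $r\ge1$ to $0$, a proportion $r/k$ reach $0$ only at the last step. So $\frac\Lambda k\binom kj$ words lead to $H=k$. Those beginning with $1$ continue from level $2\Lambda-1$, and their number is $\frac{2\Lambda-1}{k-1}\binom{k-1}{j-1}$. Hence
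\[
\zeta:=\PP[e_1=1\mid H]=\frac{2\Lambda-1}\Lambda\cdot\frac{H/\Lambda-1}{H-1}\in\Bigl[0,\frac2\Lambda\Bigr].
\]
This expression does not involve $\pi$, and $\EE\zeta=\pi$.

If no $1$ has been drawn, then $\zeta=0$ and we return $V:=0$. Otherwise we return $V:=4K\zeta D_I/|D_I|$, where $I$ is the first index with $e_I=1$. In all cases $|V|\le8K/\Lambda=1/(4K)$. If $\pi=0$, then $V=D_1=0$. If $\pi>0$, then given all the bits, $D_I$ has the law of $D_1$ conditioned on $e_1=1$. The conditional mean of $D_I/|D_I|$ is thus $\EE D_1/(4K\pi)$, and $\EE V=\EE D_1$.
\end{proof}

\subsection{Summing the Taylor series}

\begin{lemma}\label{lem:series}
Let the $D_i$ be as in Lemma~\ref{lem:shrink}, and let $\dist(x,M)<1/K$. There is a randomized rule, depending only on $\theta$, $x$, $K$ and $\delta$, which reads the $D_i$ up to a stopping time $\Gamma$ and returns $R$ such that
\begin{gather*}
\EE R=\theta(x+\EE D_1)-\theta(x)-\theta_1(x)[\EE D_1],\\
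|R|\le C\delta^{-2},\qquad\EE R^2\le C\delta^{-2}\bigl(\EE|D_1|^2\bigr)^2,\qquad\EE e^{c\Gamma}\le1+\delta^2.
\end{gather*}
\end{lemma}

\begin{proof}
Draw $J$ with $\PP[J=1]=1-\delta^2$ and $\PP[J=j]=\delta^22^{1-j}$ for $j\ge2$. If $J=1$, read nothing and return $R:=0$. Otherwise read $D_1$ and $D_2$. Then apply Lemma~\ref{lem:shrink} $J-2$ times to the following terms, and return
\[
R:=\delta^{-2}2^{J-1}\,\theta_J(x)[D_1,D_2,V_1,\dots,V_{J-2}].
\]
By Hypothesis~\ref{hyp:theta}, on $\{J\ge2\}$,
\[
|R|\le\delta^{-2}2^{J-1}K^{J+1}(4K)^{2-J}|D_1||D_2|\le2K^3\delta^{-2}|D_1||D_2|.
\]
This gives the bounds on $|R|$ and $\EE R^2$. Given $J$, the arguments of $\theta_J(x)$ are independent with mean $\EE D_1$. So $\EE R=\sum_{j\ge2}\theta_j(x)[\EE D_1,\dots,\EE D_1]$, and~\eqref{eq:series} applies. Finally,
\[
\EE[e^{t\Gamma}\mid J\ge2]=e^{2t}\sum_{j\ge2}2^{1-j}\bigl(\EE e^{tH}\bigr)^{j-2}\le2
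\]
for some $t>0$ depending only on $K$.
\end{proof}

We apply this rule $N$ times, with $x=\hat\mu$, to successive portions of the sequence $Y_i-\hat\mu$ of the reserve. If the reserve runs out, we stop and set $T_n(\alpha):=0$. Otherwise we obtain $R_1,\dots,R_N$ and define
\begin{equation}\label{eq:Z}
Z_k:=\theta(\hat\mu)+\theta_1(\hat\mu)[Y_{2N_1+k}-\hat\mu]+R_k,\qquad k=1,\dots,N.
\end{equation}
The bounds on $|V|$ and $|R|$ hold whenever the rules stop, whatever the law of their inputs. Thus we always have $|Z_k|\le C\delta^{-2}$.

\subsection{From unbiased estimators to confidence bounds}

For $w\in[0,1]$ and $0\le k\le N$, let
\[
g(w):=\min\Bigl\{\phi(\Phi^{-1}(w)),\ \frac w{\sqrt\delta},\ \frac{1-w}{\sqrt\delta}\Bigr\}\quad\text{and}\quad t_k:=1+\delta-\frac kN.
\]
For $|\psi|\le K+1$, we define $W_k=W_k(\alpha,\psi)$ by
\begin{equation}\label{eq:W}
W_0:=\alpha,\qquad W_k:=W_{k-1}+g(W_{k-1})\frac{y_k}{\sqrt{t_{k-1}}},\qquad y_k:=\frac{Z_k-\psi}{s\sqrt N}.
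\end{equation}

\begin{lemma}\label{lem:monotone}
We have $|y_k|\le\delta$ and $W_k\in[0,1]$. Moreover, $W_N(\alpha,\psi)$ is continuous, non-decreasing in $\alpha$ and non-increasing in $\psi$.
\end{lemma}

\begin{proof}
By~\eqref{eq:sizes} and the definition of $s$,
\begin{equation}\label{eq:stake}
\frac1{s\sqrt N}\le C\delta^4.
\end{equation}
Hence $|y_k|\le C\delta^2\le\delta$. The function $g$ is concave and vanishes at $0$ and $1$, where its slopes are bounded by $\delta^{-1/2}$. It is therefore $\delta^{-1/2}$-Lipschitz. For $|y|\le\delta\le t$, the map $w\mapsto w+g(w)y/\sqrt t$ is then non-decreasing and fixes $0$ and $1$. It is also non-decreasing in $y$. We conclude by induction on $k$.
\end{proof}

With $U$ an independent uniform variable on $(0,1)$, we finally set
\[
T_n(\alpha):=\sup\{\psi\in[-K-1,K+1]:W_N(\alpha,\psi)\ge U\},
\]
where $\sup\emptyset:=-K-1$. By Lemma~\ref{lem:monotone}, $T_n$ is non-decreasing in $\alpha$, and for $|\psi|<K+1$,
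\begin{equation}\label{eq:inversion}
\psi\le T_n(\alpha)\iff U\le W_N(\alpha,\psi).
\end{equation}

\section{Series with rare bursts}\label{sec:bursts}

This section proves Theorem~\ref{thm:lower}. Consider a burst whose sum has size $b\sqrt n$ and which occurs in the sample with a small probability $x$. It shifts the mean by $bx$ standard errors, although it changes the sample only with probability $x$. For $b$ large enough, no procedure can compensate for this shift.

\subsection{The perturbed laws}

Fix $b>0$. We choose a height $B$ and a length $L$ by
\begin{align*}
B&:=(b\sqrt n)^{\nu/\kappa},&L&:=\lceil(b\sqrt n)^{\nu/\gamma}\rceil&&\text{for }\cW,\\
B&:=(b\sqrt n)^{a/(a+p)},&L&:=\lceil(b\sqrt n)^{p/(a+p)}\rceil&&\text{for }\cP.
\end{align*}
In the bounded cases this reads $B=1$ and $L=\lceil b\sqrt n\rceil$. In all cases $BL\sim b\sqrt n$ and $L=O(\sqrt n)$. We also set
\[
x_n:=\frac{n}{2L}e^{-L^\gamma}\ \text{ for }\cW,\qquad x_n:=\frac n{2L}L^{-a}\ \text{ for }\cP.
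\]
Then $x_n\to0$, and more precisely
\begin{equation}\label{eq:xn}
x_n=\exp\bigl(-(b^\nu+o(1))n^{\nu/2}\bigr),\quad\text{respectively}\quad x_n\sim\tfrac12b^{-q}n^{1-q/2}.
\end{equation}

For $x\in[0,1]$, let
\[
w:=1-(1-x/n)^L\quad\text{and}\quad u:=\frac{Bw}{1-w}=(b+o(1))\frac x{\sqrt n},
\]
where $o(1)$ is uniform in $x$. Let $(\eta_t)$ be i.i.d.\ Bernoulli variables with mean $x/n$. Independently, let $(\varepsilon_t)$ be i.i.d.\ in $\{-1,1\}$ with mean $u$. We denote by $\PP_x$ the law of
\[
X_t:=\begin{cases}\mu_0-Bh&\text{if }\eta_{t-L+1}+\dots+\eta_t\ge1,\\ \mu_0+\varepsilon_th&\text{otherwise.}\end{cases}
\]
This sequence is stationary, and its mean is exactly $\mu_0$. We denote by $\mathbb Q_u$ the law of the i.i.d.\ sequence $\mu_0+\varepsilon_th$. It belongs to the class for small $|u|$, and $\PP_0=\mathbb Q_0$.

\begin{lemma}\label{lem:member}
For large $n$, the law $\PP_x$ belongs to the class for every $x\in[0,x_n]$.
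\end{lemma}

\begin{proof}
We have $2w\le2Lx/n$, which is at most $e^{-L^\gamma}$, respectively $L^{-a}$. The coordinates of $X_0$ are bounded by $KB$, and they exceed $K$ with probability at most $w$. The tail condition follows, since $B^\kappa\le L^\gamma$, respectively $B^p\le L^a$, in the unbounded cases.

For $k\ge L$, we have $\beta(k)=0$. For $1\le k<L$, recompute $(X_t)_{t\ge k}$ after setting $\eta_t=0$ for all $t\le0$. The new sequence is independent of $(X_t)_{t\le0}$, and it differs from the old one with probability at most $w$. Hence $\beta(k)\le2w$, which gives the mixing condition.
\end{proof}

Let $F$ be an event which depends on $X_1,\dots,X_n$ and on the auxiliary variables. Under $\PP_x$, a burst meets the sample with probability at most $(1+L/n)x$. If none does, the sample is distributed as under $\mathbb Q_u$. Therefore
\begin{equation}\label{eq:sandwich}
\bigl(1-(1+L/n)x\bigr)\mathbb Q_u[F]\le\PP_x[F]\le\mathbb Q_u[F]+(1+L/n)x.
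\end{equation}

\subsection{Delta-equivalent bounds}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(i)]
Changing the sign of $h$ if necessary, we assume that $\theta_1(\mu_0)[h]>0$. This number is the value of $\sigma$ under $\PP_0$. Since $\alpha/\phi(z_\alpha)\to0$ as $\alpha\to0$, we may fix $\alpha$ such that $b\phi(z_\alpha)>\alpha$.

Let $F:=\{\theta(\mu_0)\le T_n(\alpha)\}$ and $G_n:=n^{-1/2}\sum_{t=1}^n\varepsilon_t$. Under $\PP_0$, delta-equivalence and the central limit theorem give $\ind_F-\ind_{G_n\ge-z_\alpha}\to0$ in probability. As $\EE_0G_n^2=1$, we get
\[
\PP_0[F]\to\alpha\quad\text{and}\quad\EE_0[G_n\ind_F]\to\phi(z_\alpha).
\]
On the sample, $\mathbb Q_u$ has density $\prod_{t=1}^n(1+u\varepsilon_t)$ with respect to $\PP_0$. Its squared $\mathrm L^2$ distance to $1+u\sqrt nG_n$ is $(1+u^2)^n-1-nu^2$. For $x=x_n$, this yields
\[
\mathbb Q_u[F]=\PP_0[F]+u\sqrt n\,\EE_0[G_n\ind_F]+O(nu^2)=\PP_0[F]+x_n\bigl(b\phi(z_\alpha)+o(1)\bigr).
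\]
By~\eqref{eq:sandwich},
\[
\PP_{x_n}[F]-\PP_0[F]\ge x_n\bigl(b\phi(z_\alpha)-\alpha+o(1)\bigr).
\]
Both laws belong to the class and have mean $\mu_0$. One of them thus has a coverage error of at least $c(b)x_n$, with $c(b)>0$. We conclude with~\eqref{eq:xn}, taking $b^\nu<\epsilon$ for $\cW$ and $b=1$ for $\cP$.
\end{proof}

\subsection{Arbitrary confidence sets}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(ii)]
We now choose the sign of $h$ so that $\theta_1(\mu_0)[h]=-\sigma<0$. Let $x_*:=\alpha/4$, and take $b$ such that $\sigma bx_*>A$. Define
\[
f(x):=\PP_x[\theta(\mu_0)\in I_n]-\alpha.
\]
For $x=x_*$ and large $n$, we have $\theta(\mu_0)\ge\theta(\mu_0+uh)+A/\sqrt n$. The assumption applied to $\mathbb Q_u$, together with~\eqref{eq:sandwich}, gives $f(x_*)\le-\alpha/5$.

The probability $f(x)+\alpha$ is a sum over the values of $(\eta_t)_{2-L\le t\le n}$ and $(\varepsilon_t)_{1\le t\le n}$, each term being the probability of these values times a number in $[0,1]$ which does not depend on $x$. So $f$ extends holomorphically to a neighborhood of the complex disc $|x|\le4$. On this disc $|u|=O(n^{-1/2})$, and $|1+u|+|1-u|\le2\sqrt{1+|u|^2}$. Hence
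\[
|f(x)|\le1+(1+8/n)^{n+L}(1+|u|^2)^{n/2}\le C_1,
\]
with $C_1$ independent of $n$.

Let $Q$ be the polynomial of degree at most $d$ which interpolates $f$ at the points $jx_n/d$, $0\le j\le d$. Hermite's integral formula on the circle $|x|=4$ gives $|f(x_*)-Q(x_*)|\le C_13^{-d}$. We fix $d$ such that this is at most $\alpha/10$. Lagrange's formula then gives
\[
\frac\alpha{10}\le|Q(x_*)|\le(d+1)\Bigl(\frac d{x_n}\Bigr)^d\sup_{[0,x_n]}|f|.
\]
By Lemma~\ref{lem:member}, the worst error over the class is at least a constant times $x_n^d$. We conclude with~\eqref{eq:xn}.
\end{proof}

\section{Illustrating the results with some estimators}\label{sec:examples}

\subsection{Functions of finitely many moments}

When $E=\RR^d$, $M$ is compact and $\theta$ is analytic near $M$, Hypothesis~\ref{hyp:theta} holds for large $K$ by Cauchy's estimates.

\begin{example}[Drift of a sampled diffusion]
For an Ornstein--Uhlenbeck process observed with step $\Delta$, the drift estimator considered in~\cite{LM} is
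\[
\hat\theta_n=-\frac1\Delta\log\frac{\sum_t\xi_{t-1}\xi_t}{\sum_t\xi_{t-1}^2},
\]
where the $\xi_t$ are the observations. Here $X_t=(\xi_{t-1}\xi_t,\xi_{t-1}^2)$, and we take $M$ compact in $(0,\infty)^2$. Assume only that $(\xi_t)$ is stationary, sub-Gaussian and geometrically $\beta$-mixing, so that the model may be misspecified. Then $\gamma=\kappa=1$ and $\nu=1/2$. Theorem~\ref{thm:upper} gives the coverage error $e^{-r_n}$ for any prescribed $r_n=o(n^{1/4})$.
\end{example}

\begin{example}[Output of a Markov chain]
Let $X_t=F(\xi_t)$ with $|F|\le K$. Here $(\xi_t)$ is a Markov chain with kernel $P$ and invariant law $\pi$, such that $\|P^k(x,\cdot)-\pi\|_{\mathrm{TV}}\le V(x)\rho^k$, $\rho<1$, $\pi(V)<\infty$ and $\pi(F)\in M$. The stationary chain satisfies $\beta(k)\le\pi(V)\rho^k$ and $\tau\equiv0$. Our procedure ignores the first $m$ observations. For the chain started at $x$, its coverage error is thus at most
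\[
\bigl(Cn\,\pi(V)+V(x)\bigr)\rho^m+Ce^{-\sqrt n}
\]
for large $n$. Neither $V$, nor $\rho$, nor regeneration times need to be known.
\end{example}

\subsection{Roots of estimating equations}\label{sec:roots}

Let $\mathcal O\subset\CC^d$ be open, bounded and invariant under conjugation, and let $\Theta\subset\mathcal O\cap\RR^d$ be compact. Let $E$ be the space of integrable holomorphic maps $x:\mathcal O\to\CC^d$ which commute with conjugation. Its coordinates are the real and imaginary parts of the components of $x(\vartheta)$, $\vartheta\in\mathcal O$. We take for $\lambda$ the uniform law, so that Hypothesis~\ref{hyp:coord} defines the norm.

An estimating function $\sum_tf(\xi_t,\cdot)$ corresponds to $X_t:=f(\xi_t,\cdot)\in E$. This includes scores and quasi-scores which are holomorphic on $\mathcal O$. The mixing coefficients of $(X_t)$ are at most those of $(\xi_t)$, and the tail conditions bear on $f(\xi_0,\vartheta)$ for $\vartheta\in\mathcal O$.

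\begin{proposition}
Fix $K_0\ge1$. Let $M$ be the set of $\mu\in E$ with $|\mu|\le K_0$ which have a zero $\vartheta(\mu)\in\Theta$ at distance at least $1/K_0$ from $\RR^d\setminus\Theta$, and such that $\|\mu(t)\|\ge\|t-\vartheta(\mu)\|/K_0$ for $t\in\Theta$. Every $x$ close enough to $M$ has a unique zero in $\Theta$. Its first coordinate $\theta(x)$ satisfies Hypothesis~\ref{hyp:theta} for $K$ large enough.
\end{proposition}

\begin{proof}
The complexification of $E$ is the space of all integrable holomorphic maps. Its norm controls a map and its first two derivatives on a complex neighborhood of $\Theta$. For $\mu\in M$, the matrix $J:=\mathrm D\mu(\vartheta(\mu))$ has an inverse of norm at most $K_0$. Hence we can choose a small $\rho>0$, and then $\rho'>0$, both independent of $\mu$, with the following property. For complex $x$ within $\rho'$ of $\mu$, the map $t\mapsto t-J^{-1}x(t)$ is a $1/2$-contraction of the closed complex ball of radius $\rho$ around $\vartheta(\mu)$.

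The fixed point is a bounded holomorphic function of $x$. For $x\in E$, it is real by uniqueness. For small $\rho'$, it is the only zero of $x$ in $\Theta$, by the lower bound on $\|\mu(t)\|$. Cauchy's estimates and polarization give $\|\theta_j(x)\|\le C^{j+1}$ for $|x-\mu|<\rho'/2$, as well as~\eqref{eq:series}.
\end{proof}

\section{Conclusion}

For a scalar analytic parameter of a stationary $\beta$-mixing series, randomized bounds can keep the first-order behavior of the delta method and have a far smaller coverage error. On the classes $\cW$, this error is smaller than any power of $n$. What limits the accuracy is the possibility of a rare stretch of observations whose sum is of order $\sqrt n$.

Several questions remain open. Over $\cP$, we do not know whether the factor $\omega_n$ can be taken bounded, nor what the best exponent is for two-sided intervals. Our bursts are not uniformly $\phi$-mixing, so uniformly ergodic chains may allow smaller errors. Finally, we do not cover the mixed normal limits which motivate~\cite{LM}.

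\appendix

\section{Proofs of the upper bounds}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:finite}(i)}

By the definition of $\beta$ and induction on the number of blocks, the law of $(A_1,\dots,A_{N_0})$ is within $N_0\beta(m)\le(n/\ell)\beta(m)$ of the product of its marginals, in total variation. The bounds depend on the data only through the $A_i$. We may therefore assume that the $A_i$ are independent. We also extend the reserve by infinitely many independent copies of $Y_1$.

By~\eqref{eq:clip}, $|\mu'-\mu|\le c_0$ and $\EE|Y_1-\mu'|\le3c_0\le1/(64K)$. Hence $\EE|\hat\mu-\mu'|\le1/(64K)$. By the bounded differences inequality, the event
\[
\cG:=\{|\hat\mu-\mu'|\le1/(32K)\}
\]
has probability at least $1-e^{-cN_1}$.

We condition on a pilot in $\cG$. Then $\dist(\hat\mu,M)<1/K$, and the variables $Y_i-\hat\mu$ of the reserve satisfy the assumptions of Lemma~\ref{lem:series}. Successive applications of that lemma are i.i.d., and independent of the main blocks. The probability that they read more than $N_1$ terms is at most
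\[
e^{-cN_1}(1+\delta^2)^N\le e^{-cN_1/2},
\]
because $\delta^2N\le\delta N_1$. By~\eqref{eq:sizes}, the two exceptional events have total probability at most $Ce^{-\sqrt n}$. Outside them, $T_n$ coincides with the bound computed from the infinite reserve, which we study from now on.

Given the pilot, the $Z_k$ of~\eqref{eq:Z} are i.i.d.\ with mean $\theta(\mu')$. Moreover, $|\theta(\mu')-\theta(\mu)|\le K^2\tau(\ell)$ and $|\theta(\mu)|\le K$. By~\eqref{eq:inversion} and~\eqref{eq:W}, still conditionally on the pilot,
\[
\PP[\theta(\mu)\le T_n(\alpha)]=\EE W_N(\alpha,\theta(\mu))
=\alpha+\bigl(\theta(\mu')-\theta(\mu)\bigr)\sum_{k=1}^N\frac{\EE g(W_{k-1})}{s\sqrt{Nt_{k-1}}}.
\]
Each term of the sum lies in $[0,C]$, by~\eqref{eq:stake} and because $g\le1$ and $t_{k-1}\ge\delta$. The conditional coverage thus differs from $\alpha$ by at most $CN\tau(\ell)$, uniformly in $\alpha$. \qed

\subsection{Asymptotics of the recursion}

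\begin{lemma}\label{lem:hedge}
Let $N\to\infty$ and $\delta\to0$ along a sequence. Let $y_1,\dots,y_N$ be i.i.d.\ with $|y_1|\le\delta$, $N\EE y_1\to-v$ and $N\EE y_1^2\to1$. Define $W_k$ by the recursion in~\eqref{eq:W}, and set $S_k:=z_\alpha+y_1+\dots+y_k$. Then $W_N-\ind_{S_N>0}\to0$ in probability.
\end{lemma}

\begin{proof}
By the invariance principle, $(S_{\lfloor Nt\rfloor})_{t\le1}$ converges in law to a Brownian motion with drift $-v$ started at $z_\alpha$. Fix $\epsilon\in(0,1)$, and let $k_0:=\lfloor(1-\epsilon)N\rfloor$. Set $Q_k:=\sqrt{t_k}\,\Phi^{-1}(W_k)$, so that $Q_0\to z_\alpha$.

For $r>2|z_\alpha|$, let $k_r$ be the minimum of $k_0$ and of the first $k$ such that $|Q_k|>r$. For $k\le k_r$, the value $W_{k-1}$ lies in a compact subset of $(0,1)$ which depends only on $r$ and $\epsilon$. On this set, $g=\phi\circ\Phi^{-1}$ for small $\delta$. Locally uniformly in $z$,
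\[
\Phi^{-1}\bigl(\Phi(z)+\phi(z)y\bigr)=z+y+\tfrac12zy^2+O(|y|^3)\quad\text{as }y\to0.
\]
Since $t_k=t_{k-1}-1/N$, it follows that for $k\le k_r$,
\[
Q_k-Q_{k-1}=y_k+\frac{Q_{k-1}}{2t_{k-1}}\Bigl(y_k^2-\frac1N\Bigr)+O\Bigl(|y_k|^3+\frac{|y_k|}N+\frac1{N^2}\Bigr).
\]
The absolute values of the remainders have a sum whose mean is $O(\delta+1/N)$. The middle terms, summed up to $k_r$, form a martingale with variance $O(N\EE y_1^4)=O(\delta^2)$, plus a drift $O(|N\EE y_1^2-1|)$. By Doob's inequality, $\max_{k\le k_r}|Q_k-S_k|\to0$ in probability. As $\max_k|S_k|$ is tight and $r$ is arbitrary, $Q_{k_0}-S_{k_0}\to0$. Therefore
\[
W_{k_0}-\Phi\bigl(S_{k_0}/\sqrt\epsilon\bigr)\to0\quad\text{in probability.}
\]

Let $\chi:=\ind_{S_{k_0}>0}$. By the last display and the invariance principle, both $\limsup\EE|W_{k_0}-\chi|$ and $\limsup\PP[\chi\ne\ind_{S_N>0}]$ tend to $0$ with $\epsilon$. Since $W_k\in[0,1]$, we have $|W_k-\chi|=\chi+(1-2\chi)W_k$. Conditioning on $y_1,\dots,y_{k_0}$, we obtain
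\[
\EE|W_N-\chi|\le\EE|W_{k_0}-\chi|+|\EE y_1|\sum_{k=k_0+1}^Nt_{k-1}^{-1/2}
\le\EE|W_{k_0}-\chi|+2|v|\sqrt\epsilon+o(1).
\]
It remains to let $\epsilon\to0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:finite}(ii)}

We first work with independent blocks, an infinite reserve and a pilot in $\cG$. By the proof of (i), this changes probabilities by $o(1)$.

Uniform integrability and~\eqref{eq:clip} give $\ell\,\EE|Y_1-A_1|^2\to0$ and $\EE|Y_1-\mu|^2=O(1/\ell)$. In particular, $|\hat\mu-\mu|=O_\PP(\ell^{-1/2})$, and $\|\theta_1(\hat\mu)-\theta_1(\mu)\|\to0$ in probability. The variables $\sqrt\ell\,\theta_1(\mu)[Y_i-\mu]$ have uniformly integrable squares, and their variance tends to $\sigma^2$. Their empirical variance over the pilot thus tends to $\sigma^2$ in probability. Replacing $\theta_1(\mu)$ by $\theta_1(\hat\mu)$ changes it by $o_\PP(1)$, so that
\[
\ell s^2\to\sigma^2\quad\text{in probability.}
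\]

We write $\EE'$ for the expectation given the pilot, and $i:=2N_1+k$. By~\eqref{eq:Z},
\[
Z_k-\theta(\mu')=\theta_1(\mu)[A_i-\mu]+\Delta_k,
\]
where
\[
\Delta_k:=\theta_1(\mu)[Y_i-A_i-(\mu'-\mu)]+\bigl(\theta_1(\hat\mu)-\theta_1(\mu)\bigr)[Y_i-\mu']+R_k-\EE'R_k.
\]
Given the pilot, the $\Delta_k$ are i.i.d.\ and centered. By Lemma~\ref{lem:series}, $\ell\,\EE'R_k^2=O_\PP(1/(\delta^2\ell))$, which tends to $0$ by~\eqref{eq:sizes}. Hence $\ell\,\EE'\Delta_k^2\to0$ in probability.

Fix $v\in\RR$ and take $\psi:=\theta(\mu)+v\sigma/\sqrt n$ in~\eqref{eq:W}. Since $(n/\ell)\tau(\ell)\to0$, we have $\sqrt n(\theta(\mu')-\theta(\mu))\to0$. With $N\ell\sim n$, we get $N\EE'y_1\to-v$ and $N\EE'y_1^2\to1$ in probability, and
\[
\sum_{k=1}^Ny_k=G_n-v+o_\PP(1),\qquad G_n:=\frac1\sigma\sqrt{\frac\ell N}\sum_{k=1}^N\theta_1(\mu)[A_{2N_1+k}-\mu].
\]
We apply Lemma~\ref{lem:hedge} conditionally on the pilot. With~\eqref{eq:inversion}, it shows that the events
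\[
\bigl\{v\le\sqrt n\,(T_n(\alpha)-\theta(\mu))/\sigma\bigr\}\quad\text{and}\quad\{v<G_n+z_\alpha\}
\]
differ by an event of probability $o(1)$. The sequence $G_n$ is tight. Letting $v$ range over a fine finite grid, we obtain
\[
\sqrt n\,\bigl(T_n(\alpha)-\theta(\mu)\bigr)/\sigma=G_n+z_\alpha+o_\PP(1).
\]
This statement involves only the $A_i$ and the auxiliary variables. It therefore also holds under the original law.

Under that law, the covariances of $\theta_1(\mu)[X_t]$ are absolutely summable. A sum over any set of $j$ indices thus has variance $O(j)$. Only $O(\delta n)$ indices lie outside the main blocks, so
\[
\sigma G_n=\sqrt n\,\theta_1(\mu)[\bar X_n-\mu]+o_\PP(1)=\sqrt n\,(\hat\theta_n-\theta(\mu))+o_\PP(1).
\]
The last equality follows from~\eqref{eq:series} and $|\bar X_n-\mu|=O_\PP(n^{-1/2})$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

Fix a coordinate $z$, and let $\Sigma_k:=\sum_{t=1}^k(X_t(z)-\mu(z))$. The strong mixing coefficients of this real sequence are bounded by $\beta$. We use two published inequalities, whose constants depend only on the class.
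\begin{itemize}
\item Over $\cP$ with $p<\infty$ and $q>2$, the Fuk--Nagaev inequality of Rio~\cite[Theorem~6.2]{Rio}, applied with $r=2q$, gives
\begin{equation}\label{eq:rio}
\PP[|\Sigma_k|\ge x]\le C(k/x^2)^q+Ckx^{-q}\quad\text{for }x>0.
\end{equation}
\item Over $\cW$ with $\kappa<\infty$ and $\nu<1$, the Bernstein-type inequality of Merlev\`ede, Peligrad and Rio~\cite[Theorem~1]{MPR} gives
\begin{equation}\label{eq:mpr}
\PP[|\Sigma_k|\ge x]\le Ck\exp(-cx^\nu)\quad\text{for }x\ge k\ge4.
\end{equation}
\end{itemize}

Up to a change of the constant $K$, each of our classes is contained in a polynomial class with $p<\infty$ and $q>2$. For that class,~\eqref{eq:rio} gives $\PP[|\Sigma_k|\ge y\sqrt k]\le Cy^{-q}$ for $y\ge1$. By Hypothesis~\ref{hyp:coord} and Minkowski's inequality, $\sqrt k\,|\bar X_k-\mu|$ is bounded in $\mathrm L^{q'}$ for $2<q'<q$, uniformly in $k$ and in the law. This gives the uniform integrability required in Theorem~\ref{thm:finite}. It also gives $\EE|\bar X_\ell-\mu|\le c_0$ over the whole class for large $n$.

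Likewise, $|X_0|\in\mathrm L^{p'}$ for $p'<p$. The condition $q>2$ is equivalent to $a(1-2/p)>1$. Davydov's inequality bounds the covariance at lag $k$ by $C\beta(k)^{1-2/p'}$, which is summable for $p'$ close to $p$. The series defining $\sigma^2$ thus converges absolutely.

It remains to estimate the right-hand side of~\eqref{eq:finite}. In the bounded classes, $\tau\equiv0$. In the other ones, Jensen's inequality gives
\[
\tau(\ell)\le\EE\bigl(|\bar X_\ell-\mu|-K\bigr)_+\le\sup_z\frac1\ell\int_{K\ell}^\infty\PP[|\Sigma_\ell|\ge x]\,\mathrm dx.
\]
This is at most $C\ell^{1-q}$ over $\cP$ by~\eqref{eq:rio}, and at most $C\exp(-c\ell^\nu)$ over $\cW$ by~\eqref{eq:mpr}. Since $\ell\ge m$, $a\ge q-1$ and $\gamma\ge\nu$, the right-hand side of~\eqref{eq:finite} is at most
\[
Cnm^{-q}\ \text{ over }\cP\qquad\text{and}\qquad Cn\exp(-cm^\nu)\ \text{ over }\cW.
\]
As $m\ge\delta_n^6\sqrt n$ and $\delta_n\ge1/\log n$, both quantities tend to $0$ and satisfy the announced bounds. Theorem~\ref{thm:finite} concludes the proof. \qed

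\end{document}
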